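\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\FG}{{}_0\mathcal{F}_0}
\newcommand{\FL}{{}_0\mathcal{F}_1}

\begin{document}

\title{A short proof of the Pearcey and hard edge transitions\\ for products of characteristic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forrester and Liu found the scaled limits at the origin of the averaged product of a fixed number of characteristic polynomials, for the Gaussian $\beta$-ensemble with a symmetric two-point source and the Laguerre $\beta$-ensemble with a one-point source, each with finitely many exceptional entries. Each ensemble has three regimes, and the subcritical Gaussian limit requires an even number of factors. We give a short proof of all six limits for every $\beta>0$. After Desrosiers' duality, whose proof is included, they follow by dominated convergence from a single one-variable inequality. The steepest descent theory for integrals of Selberg type is not needed. Three constants and one scaling in the original statements are corrected.
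\end{abstract}

\section{Introduction}

\subsection{Brownian motion of eigenvalues}

Add to a fixed real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix of size $N$ a Brownian motion in the same space of matrices. Dyson \cite{Dy} showed that the eigenvalues form a diffusion. So do the squared singular values of a rectangular matrix with Brownian entries; see \cite[Ch.~11]{Fo}. In a suitable unit of time, both generators have the form
\begin{equation}\label{gen}
\cL^{\beta,a}_x=\sum_{k=1}^N\big(\phi(x_k)\partial_k^2+a\,\partial_k\big)
+\beta\sum_{k\ne l}\frac{\phi(x_k)}{x_k-x_l}\,\partial_k .
\end{equation}
In the Gaussian case $\phi=\frac12$ and $a=0$. In the Laguerre case $\phi(x)=x$ and $a>0$.

Write $p_q(x)=\sum_k x_k^q$ and $\Delta(x)=\prod_{k<l}(x_l-x_k)$. For any $\beta>0$, the Gaussian and Laguerre $\beta$-ensembles at time $t$ with source (initial condition) $f$ are given by the densities
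\begin{align}
&\frac{e^{-(p_2(x)+p_2(f))/2t}}{\Gamma_{\beta,N}\,t^{N/2+\beta N(N-1)/4}}\,|\Delta(x)|^\beta\;
\FG^{(2/\beta)}(x;f/t), &&x\in\R^N,\label{PG}\\
&\frac{e^{-(p_1(x)+p_1(f))/t}\prod_k x_k^{a-1}}{Z_{a,\beta,N}\,t^{aN+\beta N(N-1)/2}}\,|\Delta(x)|^\beta\;
\FL^{(2/\beta)}\big(a+\tfrac\beta2(N-1);x;f/t^2\big), &&x\in\R_+^N.\label{PL}
\end{align}
The constants and the hypergeometric functions are defined in the appendices. These are the heat kernels of \eqref{gen}, in the sense that the average of a symmetric polynomial $F$ is
\begin{equation}\label{heat}
\langle F\rangle=\big(e^{t\cL^{\beta,a}}F\big)(f).
\end{equation}
The exponential series terminates, because $\cL$ lowers degrees by two in the Gaussian case and by one in the Laguerre case. Formula \eqref{heat} is classical \cite{BF} and holds also for complex $f$; see Appendix \ref{A.jack}.

\subsection{Products of characteristic polynomials --- earlier work}

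Put $\theta=2/\beta$. Our subject is the pair of averages
\begin{equation}\label{K}
K^{(G)}_{t,N}(s;f)=\Big\langle\prod_{j=1}^n\prod_{k=1}^N(s_j-\sqrt\theta\,x_k)\Big\rangle,\qquad
K^{(L)}_{t,N}(s;f)=\Big\langle\prod_{j=1}^n\prod_{k=1}^N(s_j-\theta x_k)\Big\rangle,
\end{equation}
taken over \eqref{PG} and \eqref{PL} respectively, with $n$ fixed and $N$ large. Much of the interest in such averages comes from their use by Keating and Snaith \cite{KeS} as a model for moments of the Riemann zeta function. For general $\beta$, scaled limits were obtained in \cite{DL} for zero source, and in \cite{Fo2,DL2} for sources of finite rank.

A source of full rank can produce a transition at the origin. In the Gaussian ensemble two groups of eigenvalues meet there, and in the Laguerre ensemble one group reaches the hard edge. For $\beta=2$ this gives the Pearcey process \cite{BH,TW,BK} and its hard edge analogue \cite{KMW}. For general $\beta$, Forrester and Liu \cite[Theorems 2.1 and 3.1]{FL} found the limits of \eqref{K} before, at and after the critical time.

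Their proof first uses the duality of Desrosiers \cite{De} to reduce \eqref{K} to $n$-fold integrals. The two subcritical limits are then read off from \cite[Corollaries 3.11 and 3.12]{DL}. These corollaries conclude some ten pages of analysis: a multivariate Watson lemma, Laplace's method for contour integrals with one and with two saddle points, and the extension to integrands containing $|\Delta|^\beta$. Each of the other four limits comes from its own local Taylor expansion, with the tail estimates left implicit.

We keep the duality and the choice of scales, and replace that analysis by Lemma \ref{L2} below, which has a three-line proof. The point is that the $N$-dependent weight in the dual integral is a gamma density, in the variable $x^2+b^2$ or $x+b$. It can therefore be written \emph{exactly}, in every regime, in terms of one function $E_M$. One bound on $E_M$ then controls the weight on the whole domain, and the critical and supercritical regimes become a single calculation.

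The statements in \cite{FL}, for which we refer to the arXiv version, need some corrections. The subcritical Gaussian constant is off by a factor independent of $N$. The two critical statements are correct as printed for $b=1$, but need powers of $b$ otherwise. We prove the corrected statements and list the changes in Appendix \ref{A.const}.

\subsection{Products of characteristic polynomials --- duality and an inequality}

From now on, hypergeometric functions without a superscript have $n$ variables and Jack parameter $\beta/2$. Set
\[
D=n+\theta n(n-1),\qquad c=\theta(a+n-1),
\]
and introduce the measures
\[
d\mu(x)=\frac{|\Delta(x)|^{2\theta}}{\Gamma_{2\theta,n}}\,d^nx\quad\text{on }\R^n,\qquad
d\nu(x)=\frac{|\Delta(x)|^{2\theta}\prod_jx_j^{\theta a-1}}{Z_{\theta a,2\theta,n}}\,d^nx\quad\text{on }\R_+^n .
\]
They are homogeneous of degrees $D$ and $nc$. We write $g=\sqrt\theta f$ in the Gaussian case and $g=\theta f$ in the Laguerre case.

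The first lemma and its method of proof are due to Desrosiers \cite[\S4]{De}. We treat the two ensembles together, as is done for kernel identities of this type in \cite{HL}.

\begin{lemma}[Duality]\label{L1}
For $T>0$ and $s\in\C^n$,
\begin{align}
K^{(G)}_{T,N}(s;f)&=\frac{(-1)^{nN}e^{p_2(s)/2T}}{T^{D/2}}
\int\prod_{j=1}^n\Big[e^{-x_j^2/2T}\prod_{k=1}^N(ix_j+g_k)\Big]\,\FG(ix;s/T)\,d\mu(x),\label{dG}\\
K^{(L)}_{T,N}(s;f)&=\frac{(-1)^{nN}e^{p_1(s)/T}}{T^{nc}}
\int\prod_{j=1}^n\Big[e^{-x_j/T}\prod_{k=1}^N(x_j+g_k)\Big]\,\FL(c;x;-s/T^2)\,d\nu(x).\label{dL}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi=\prod_{j,k}(s_j-g_k)$ and $\rho_{jk}=(s_j-g_k)^{-1}$, and put
\[
U=\sum_j\sum_{k\ne k'}\phi(s_j)\rho_{jk}\rho_{jk'},\qquad
V=\sum_k\sum_{j\ne j'}\phi(g_k)\rho_{jk}\rho_{j'k},\qquad R=\sum_{j,k}\rho_{jk}.
\]
Since $\phi$ is affine, $\phi(s_j)\rho_{jk}-\phi(g_k)\rho_{jk}$ is a constant. Symmetrising the last sum in \eqref{gen} therefore gives
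\[
\cL_s^{2\theta,\theta a}\Pi=(U+\theta aR-\theta V)\Pi,\qquad
\cL_g^{\beta,a}\Pi=(V-aR-U/\theta)\Pi .
\]
As $\cL^{\beta,a}_f=\theta\cL^{\beta,a}_g$, this says that $\cL_f^{\beta,a}\Pi=-\cL_s^{2\theta,\theta a}\Pi$. The two operators commute, so \eqref{heat} gives $K=e^{T\cL_f}\Pi=e^{-T\cL_s}\Pi$.

Let $\omega=i$ in the Gaussian case and $\omega=-1$ in the Laguerre case. Dilation by $\omega$ changes the sign of $\cL_s$. Hence, by \eqref{heat} again, $e^{-T\cL_s}\Pi$ is the average of $\prod_{j,k}(x_j/\omega-g_k)$ over the $n$-particle ensemble with parameters $2\theta$, $\theta a$ and source $\omega s$. Writing out this average gives \eqref{dG} and \eqref{dL}.
\end{proof}

The second lemma concerns the function
\begin{equation}
E_M(v)=\Big(1+\frac v{\sqrt M}\Big)^Me^{-\sqrt M\,v},\qquad M>0,\quad v\ge-\sqrt M .
\end{equation}
Applying dominated convergence to this function is a well known way to prove Stirling's formula (see e.g.\ \cite{DF,Pa} for proofs of this kind), and we borrow that idea. The inequality \eqref{key} below is a symmetric form of the tangent line bound for the concave function $\log E_M$.

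\begin{lemma}\label{L2}
We have $0\le E_M\le1$, and $E_M(v)\to e^{-v^2/2}$ locally uniformly as $M\to\infty$. For each $A>0$ there is $C_A$ such that, for all large $M$,
\begin{equation}\label{tail}
E_M(v)\le C_A\,e^{-A|v|}\qquad\text{for all }v\ge-\sqrt M.
\end{equation}
\end{lemma}

\begin{proof}
The limit follows from $\log(1+\xi)=\xi-\xi^2/2+O(\xi^3)$. From $(1+\xi)(1+\xi')\le e^{\xi+\xi'+\xi\xi'}$ we get
\begin{equation}\label{key}
E_M(v)\,E_M(v')\le e^{vv'} .
\end{equation}
Taking $v'=0$ gives $E_M\le1$. Taking $v'=\pm A$ gives \eqref{tail}, since $E_M(\pm A)\to e^{-A^2/2}>0$.
\end{proof}

For the hypergeometric factors we need only the bounds obtained by taking absolute values in their series (Appendix \ref{A.jack}). For $x,y\in\C^n$ and any $\eta>0$,
\begin{equation}\label{Fb}
|\FG(x;y)|\le e^{\|x\|_1\|y\|_\infty},\qquad |\FL(c;x;y)|\le C_\eta\, e^{\eta\|x\|_1\|y\|_\infty}.
\end{equation}
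In each use of dominated convergence below, the integrands converge at each point uniformly in the parameters, and the majorant does not depend on the parameters. The limits are then uniform, as one sees by applying dominated convergence to the supremum of the error.

Section \ref{S.G} treats the Gaussian ensemble and Section \ref{S.L} the Laguerre ensemble. The constants are collected in Appendix \ref{A.const}, and the standard facts used about Jack polynomials are stated in Appendix \ref{A.jack}.

\section{Transition for the Gaussian ensemble}\label{S.G}

Here all but $r$ of the $g_k$ equal $\pm b$, and the time is $T=t/N$. The transition occurs at $t=b^2$. The limits at and before this time are the Pearcey and Gaussian weighted functions of \cite{FL},
\begin{align}
P^{(\beta/2)}_{n,m}(\tau;y;\sigma)&=\int\prod_{j=1}^n\Big[e^{-\frac14u_j^4-\frac\tau2u_j^2}\prod_{k=1}^m(iu_j+\sigma_k)\Big]\,\FG(iu;y)\,d\mu(u),\\
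G^{(\beta/2)}_{n,m}(y;\sigma)&=e^{p_2(y)/2}\int\prod_{j=1}^n\Big[e^{-\frac12u_j^2}\prod_{k=1}^m(iu_j+\sigma_k)\Big]\,\FG(iu;y)\,d\mu(u).
\end{align}

\begin{theorem}[{\cite[Theorem 2.1]{FL}, corrected}]\label{TG}
Fix $\beta,b>0$ and integers $n\ge1$ and $0\le m\le r$. Let $N\to\infty$ with $N-r$ even. Suppose that half of $f_{r+1},\dots,f_N$ equal $\sqrt{\beta/2}\,b$ and the other half equal $-\sqrt{\beta/2}\,b$. The following limits hold uniformly for $y\in\C^n$, $\tau\in\R$ and $\sigma\in\R^m$ in compact sets, and for the $f_k$ in the compact sets indicated.
\begin{enumerate}[(i)]
\item Fix $t>b^2$, let $n$ be even, and keep $f_1,\dots,f_r$ in a compact subset of $\R$. If $s=ty/(N\sqrt{t-b^2})$, then
\[
\frac{K^{(G)}_{t/N,N}(s;f)}{\Psi_{\rm sub}}\to
\gamma_{n/2}(4/\beta)\,e^{-ip_1(y)}\,{}_1F_1^{(\beta/2)}(n/\beta;2n/\beta;2iy).
\]
\item Let $t=b^2(1+\tau/\sqrt N)^{-1}$, and keep $f_{m+1},\dots,f_r$ in a compact subset of $\R\setminus\{0\}$. If $s=bN^{-3/4}y$ and $f_k=\sqrt{\beta/2}\,bN^{-1/4}\sigma_k$ for $k\le m$, then
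\[
\frac{K^{(G)}_{t/N,N}(s;f)}{\Psi_{\rm cri}}\to P^{(\beta/2)}_{n,m}(\tau;y;\sigma).
\]
\item Fix $0<t<b^2$, and keep $f_{m+1},\dots,f_r$ in a compact subset of $\R\setminus\{0\}$. If
\[
s=\sqrt{\frac{t(b^2-t)}{b^2N}}\;y,\qquad f_k=\sqrt{\frac{\beta tb^2}{2(b^2-t)N}}\;\sigma_k\quad(k\le m),
\]
then
\[
\frac{K^{(G)}_{t/N,N}(s;f)}{\Psi_{\rm sup}}\,e^{tp_2(y)/2b^2}\to G^{(\beta/2)}_{n,m}(y;\sigma).
\]
\end{enumerate}
The constants are those of \eqref{gam}--\eqref{Psup}.
\end{theorem}

\begin{proof}
Put $T=t/N$ and $M=N/2$. For this source, \eqref{dG} reads
\begin{equation}\label{IG}
K^{(G)}_{T,N}(s;f)=\frac{(-1)^{n(N+r)/2}e^{p_2(s)/2T}}{T^{D/2}}\int\prod_{j=1}^n\big[w(x_j)h(x_j)\big]\,\FG(ix;s/T)\,d\mu(x),
\end{equation}
where
\[
w(x)=(x^2+b^2)^Me^{-Mx^2/t},\qquad h(x)=\prod_{k=1}^r\frac{ix+g_k}{\sqrt{x^2+b^2}} .
\]

\textbf{Subcritical case.} Let $z=\sqrt{t-b^2}$ and $\delta=t/(2z\sqrt M)$. Note that $s/T=y/z$. Split $\R^n$ into its orthants, indexed by $\epsilon\in\{\pm1\}^n$, and in each put $x_j=\epsilon_j(z+\delta u_j)$ with $u_j>-z/\delta$. Then, exactly,
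\[
w(x_j)=w(z)E_M(v_j),\qquad v_j=\frac{\sqrt M\,(x_j^2-z^2)}t=\frac{|x_j|+z}{2z}\,u_j .
\]
Thus $v_j\to u_j$ for fixed $u_j$, and $|v_j|\ge|u_j|/2$ on the whole orthant. If $q$ of the signs $\epsilon_j$ are positive, then
\[
d\mu(x)=\frac{\delta^{D-2\theta q(n-q)}}{\Gamma_{2\theta,n}}
\prod_{\substack{j<l\\ \epsilon_j=\epsilon_l}}|u_j-u_l|^{2\theta}
\prod_{\substack{j<l\\ \epsilon_j\ne\epsilon_l}}(2z+\delta u_j+\delta u_l)^{2\theta}\,d^nu .
\]
By \eqref{tail}, $\prod_jE_M(v_j)\le Ce^{-\|u\|_1/2}$. The function $h$ is bounded, the two products above grow at most polynomially, and $|\FG(ix;y/z)|\le Ce^{C\delta\|u\|_1}$ by \eqref{Fb}. Since $\delta\to0$, dominated convergence applies. The limit integral factors over the two groups of signs, so by \eqref{mehta} the orthant contributes
\[
w(z)^n\,\delta^D\Big(\frac{2z}\delta\Big)^{2\theta q(n-q)}
\Big[\frac{\Gamma_{2\theta,q}\,\Gamma_{2\theta,n-q}}{\Gamma_{2\theta,n}}\,h(z)^qh(-z)^{n-q}\,\FG(\epsilon;iy)+o(1)\Big]
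\]
to the integral in \eqref{IG}.

The exponent $q(n-q)$ has its strict maximum at $q=n/2$. The $\binom n{n/2}$ orthants with this $q$ contribute equally by symmetry, and the others are of smaller order. The sign in \eqref{IG} is $+1$, and $p_2(s)/T\to0$. In view of \eqref{gam},
\[
K^{(G)}_{T,N}(s;f)=\Big(\frac{\delta^2}T\Big)^{D/2}\Big(\frac{2z}\delta\Big)^{\theta n^2/2}w(z)^n|h(z)|^n
\Big[\gamma_{n/2}(2\theta)\,\FG\big(1^{(n/2)},(-1)^{(n/2)};iy\big)+o(1)\Big].
\]
Since $\delta^2/T=t/(2z^2)$ and $2z/\delta=(2z^2/t)\sqrt{2N}$, the prefactor is $\Psi_{\rm sub}$. Now \eqref{1F1} gives (i).

\textbf{Critical and supercritical cases.} For any $\delta>0$ we have, exactly,
\[
w(\delta u)=b^Ne^{-\lambda u^2/2}E_M(\chi u^2),\qquad
\lambda=N\delta^2\Big(\frac1t-\frac1{b^2}\Big),\quad \chi=\frac{\sqrt M\,\delta^2}{b^2}.
\]
Choose $\delta$ as in the following table. The other columns follow from the hypotheses.
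\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|ccccc}
&\delta&\lambda&\chi&\delta s/T&\delta^2/T&p_2(s)/T\\ \hline
\text{(ii)}&bN^{-1/4}&\tau&1/\sqrt2&(1+\tau/\sqrt N)\,y&\sqrt N+\tau&O(N^{-1/2})\\
\text{(iii)}&b\sqrt{\frac{t}{N(b^2-t)}}&1&O(N^{-1/2})&y&\frac{b^2}{b^2-t}&(1-\frac t{b^2})\,p_2(y)
\end{array}
\]
In both rows $g_k=\delta\sigma_k$ for $k\le m$. Hence $h(\delta u)=b^{-r}\delta^mg_{m+1}\cdots g_r\,H(u)$, where
\[
H(u)=\Big(1+\frac{\delta^2u^2}{b^2}\Big)^{-r/2}\prod_{k=1}^m(iu+\sigma_k)\prod_{k=m+1}^r\Big(1+\frac{i\delta u}{g_k}\Big)
\to\prod_{k=1}^m(iu+\sigma_k)
\]
and $|H(u)|\le C(1+|u|)^r$. The substitution $x=\delta u$ turns \eqref{IG} into
\begin{multline*}
K^{(G)}_{T,N}(s;f)=(-1)^{n(N+r)/2}\Big(\frac{\delta^2}T\Big)^{D/2}\big(b^{N-r}\delta^mg_{m+1}\cdots g_r\big)^n\\
\times e^{p_2(s)/2T}\int\prod_{j=1}^n\Big[e^{-\lambda u_j^2/2}E_M(\chi u_j^2)H(u_j)\Big]\,\FG(iu;\delta s/T)\,d\mu(u).
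\end{multline*}
In both rows $e^{-\lambda u^2/2}E_M(\chi u^2)\le Ce^{-u^2/2}$: in (ii) by \eqref{tail} with $A\ge1+|\tau|$, and in (iii) because $E_M\le1$. The hypergeometric factor is at most $e^{C\|u\|_1}$ by \eqref{Fb}. Also $E_M(\chi u^2)$ tends to $e^{-u^4/4}$ in (ii) and to $1$ in (iii). By dominated convergence the integral tends to $P^{(\beta/2)}_{n,m}(\tau;y;\sigma)$ in (ii) and to $e^{-p_2(y)/2}G^{(\beta/2)}_{n,m}(y;\sigma)$ in (iii).

The factor on the first line is $(1+o(1))\Psi_{\rm cri}$ in (ii) and $\Psi_{\rm sup}$ in (iii). The remaining exponential is given by the last column of the table, and (ii) and (iii) follow.
\end{proof}

We end the section with a comment on the assumption that the source takes two values.

\begin{remark}
The same argument gives the Pearcey limit for other symmetric sources. Let $N=2M+m$ and $g=(\delta\sigma_1,\dots,\delta\sigma_m,\pm b_1,\dots,\pm b_M)$, where the $b_l>0$ may depend on $N$, and put
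\[
\delta=\Big(2\sum_lb_l^{-4}\Big)^{-1/4},\qquad \xi_l=\frac{\sqrt2\,\delta^2}{b_l^2},\qquad \frac{\delta^2}T=\sqrt2\sum_l\xi_l+\tau .
\]
Assume that $\max_l\xi_l\to0$. Since $\sum_l\xi_l^2=1$, the proof of Lemma \ref{L2} applies to $E(v)=\prod_l(1+\xi_lv)e^{-\xi_lv}$ on $v\ge-1/\max_l\xi_l$, and also $\delta^2/T\to\infty$. At $x=\delta u$ we have $e^{-x^2/2T}\prod_l(1+x^2/b_l^2)=e^{-\tau u^2/2}E(u^2/\sqrt2)$. So \eqref{dG} and dominated convergence give
\[
\frac{K^{(G)}_{T,N}(Ty/\delta;f)}{(-1)^{n(M+m)}(\delta^2/T)^{D/2}\,\delta^{mn}\prod_lb_l^{2n}}\to P^{(\beta/2)}_{n,m}(\tau;y;\sigma).
\]
\end{remark}

\section{Transition for the Laguerre ensemble}\label{S.L}

Now all but $r$ of the $g_k$ equal $b$, and the transition occurs at $t=b$. The functions of \cite{FL} that take the place of $P$ and $G$ are
\begin{align}
B^{(2a/\beta,\beta/2)}_{n,m}(\tau;y;\sigma)&=\int\prod_{j=1}^n\Big[e^{-\frac12u_j^2-\tau u_j}\prod_{k=1}^m(u_j+\sigma_k)\Big]\,\FL(c;u;-y)\,d\nu(u),\\
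W^{(2a/\beta,\beta/2)}_{n,m}(y;\sigma)&=e^{p_1(y)}\int\prod_{j=1}^n\Big[e^{-u_j}\prod_{k=1}^m(u_j+\theta\sigma_k)\Big]\,\FL(c;u;-y)\,d\nu(u).
\end{align}

\begin{theorem}[{\cite[Theorem 3.1]{FL}, corrected}]\label{TL}
Fix $a,\beta,b>0$ and integers $n\ge1$ and $0\le m\le r$, and suppose that $f_{r+1}=\dots=f_N=\beta b/2$. As $N\to\infty$, the following limits hold uniformly for $y\in\C^n$, $\tau\in\R$ and $\sigma\in[0,\infty)^m$ in compact sets, and for the $f_k$ in the compact sets indicated.
\begin{enumerate}[(i)]
\item Fix $t>b$, and keep $f_1,\dots,f_r$ in a compact subset of $[0,\infty)$. If $s=t^2y/((t-b)N^2)$, then
\[
\frac{K^{(L)}_{t/N,N}(s;f)}{\Phi_{\rm sub}}\to{}_0F_1^{(\beta/2)}\big(2(a+n-1)/\beta;-y\big).
\]
\item Let $t=b(1-\tau/\sqrt N)$, and keep $f_{m+1},\dots,f_r$ in a compact subset of $(0,\infty)$. If $s=bN^{-3/2}y$ and $f_k=\beta b\sigma_k/(2\sqrt N)$ for $k\le m$, then
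\[
\frac{K^{(L)}_{t/N,N}(s;f)}{\Phi_{\rm cri}}\to B^{(2a/\beta,\beta/2)}_{n,m}(\tau;y;\sigma).
\]
\item Fix $0<t<b$, and keep $f_{m+1},\dots,f_r$ in a compact subset of $(0,\infty)$. If $s=t(b-t)y/(bN)$ and $f_k=bt\sigma_k/((b-t)N)$ for $k\le m$, then
\[
\frac{K^{(L)}_{t/N,N}(s;f)}{\Phi_{\rm sup}}\,e^{tp_1(y)/b}\to W^{(2a/\beta,\beta/2)}_{n,m}(y;\sigma).
\]
\end{enumerate}
The constants are those of \eqref{Fsub}--\eqref{Fsup}.
\end{theorem}

\begin{proof}
We repeat the previous proof with $x$ in place of $x^2$. With $T=t/N$, formula \eqref{dL} reads
\begin{equation}\label{IL}
K^{(L)}_{T,N}(s;f)=\frac{(-1)^{nN}e^{p_1(s)/T}}{T^{nc}}\int\prod_{j=1}^n\big[w(x_j)h(x_j)\big]\,\FL(c;x;-s/T^2)\,d\nu(x),
\end{equation}
where now
\[
w(x)=(x+b)^Ne^{-Nx/t},\qquad h(x)=\prod_{k=1}^r\frac{x+g_k}{x+b}.
\]

\textbf{Subcritical case.} Let $z=t-b$, $\delta=t/\sqrt N$ and $x_j=z+\delta u_j$. Then $s/T^2=y/z$ and $w(x_j)=w(z)E_N(u_j)$. The function $h$ is bounded, so by \eqref{tail} and \eqref{Fb} the integrand in \eqref{IL} has modulus at most
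\[
C\,w(z)^n\,e^{-\|u\|_1+\|x\|_1/2}.
\]
The density of $\nu$ may be singular at $x_j=0$, so we first discard the region where some $x_j<z/2$. There, once $\delta\le\frac12$, we have $\|u\|_1\ge z/(4\delta)+\sum_j|x_j-z|$. This region therefore contributes $O(w(z)^ne^{-z/(4\delta)})$, which is $o(w(z)^n\delta^D)$.

On the rest of the domain $x_j^{\theta a-1}\le C(1+|u_j|)^{\theta a}$, and dominated convergence in $u$ applies. By \eqref{mehta}, the integral in \eqref{IL} equals
\[
w(z)^n\delta^D\big(z^{\theta a-1}h(z)\big)^n\,\frac{\Gamma_{2\theta,n}}{Z_{\theta a,2\theta,n}}\,\big[{}_0F_1(c;-y)+o(1)\big].
\]
Multiplied by $(-1)^{nN}T^{-nc}$, the prefactor is $\Phi_{\rm sub}$. Since $p_1(s)/T\to0$, this proves (i).

\textbf{Critical and supercritical cases.} For any $\delta>0$,
\[
w(\delta u)=b^Ne^{-\lambda u}E_N(\chi u),\qquad \lambda=N\delta\Big(\frac1t-\frac1b\Big),\quad\chi=\frac{\sqrt N\,\delta}b .
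\]
The table is now as follows, with $k\le m$ in the column $g_k/\delta$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|cccccc}
&\delta&\lambda&\chi&g_k/\delta&\delta s/T^2&\delta/T&p_1(s)/T\\ \hline
\text{(ii)}&b/\sqrt N&\tau b/t&1&\sigma_k&(b/t)^2y&\sqrt N\,b/t&O(N^{-1/2})\\
\text{(iii)}&\frac{bt}{N(b-t)}&1&O(N^{-1/2})&\theta\sigma_k&y&\frac b{b-t}&(1-\frac tb)\,p_1(y)
\end{array}
\]
In row (ii), $b/t\to1$. As before, write $h(\delta u)=b^{-r}\delta^mg_{m+1}\cdots g_r\,H(u)$. Then $|H(u)|\le C(1+u)^r$ and $H(u)\to\prod_{k\le m}(u+g_k/\delta)$. The substitution $x=\delta u$ turns \eqref{IL} into
\begin{multline*}
K^{(L)}_{T,N}(s;f)=(-1)^{nN}\Big(\frac\delta T\Big)^{nc}\big(b^{N-r}\delta^mg_{m+1}\cdots g_r\big)^n\\
\times e^{p_1(s)/T}\int\prod_{j=1}^n\Big[e^{-\lambda u_j}E_N(\chi u_j)H(u_j)\Big]\,\FL(c;u;-\delta s/T^2)\,d\nu(u).
\end{multline*}
In both rows $e^{-\lambda u}E_N(\chi u)\le Ce^{-u}$ by Lemma \ref{L2}, and the hypergeometric factor is at most $Ce^{\|u\|_1/2}$ by \eqref{Fb}. By dominated convergence the integral tends to $B^{(2a/\beta,\beta/2)}_{n,m}(\tau;y;\sigma)$ in (ii) and to $e^{-p_1(y)}W^{(2a/\beta,\beta/2)}_{n,m}(y;\sigma)$ in (iii). The factor on the first line is $(1+o(1))\Phi_{\rm cri}$ in (ii) and $\Phi_{\rm sup}$ in (iii), and the last column of the table completes the proof.
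\end{proof}

\section{Appendices}

\subsection{Constants}\label{A.const}

The normalisations in \eqref{PG} and \eqref{PL} are limiting cases of Selberg's integral \cite[\S4.7]{Fo}:
\begin{align}
\Gamma_{\beta,n}&=\int_{\R^n}e^{-p_2(u)/2}|\Delta(u)|^\beta\,d^nu=(2\pi)^{n/2}\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},\qquad\Gamma_{\beta,0}=1,\label{mehta}\\
Z_{a,\beta,n}&=\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)\,\Gamma(a+(j-1)\beta/2)}{\Gamma(1+\beta/2)} .
\end{align}
Recall that $D=n+2n(n-1)/\beta$ and $c=2(a+n-1)/\beta$. In Theorem \ref{TG}, with $g_k=\sqrt{2/\beta}\,f_k$,
\begin{align}
\gamma_q(\beta')&=\binom{2q}q\frac{\Gamma_{\beta',q}^2}{\Gamma_{\beta',2q}}
=\binom{2q}q\prod_{j=1}^q\frac{\Gamma(1+\beta'j/2)}{\Gamma(1+\beta'(q+j)/2)},\label{gam}\\
\Psi_{\rm sub}&=(2N)^{\frac{n^2}{2\beta}}\Big(\frac{2(t-b^2)}t\Big)^{\frac n\beta-\frac n2}\,t^{\frac{n(N-r)}2}e^{-\frac{nN}2(1-\frac{b^2}t)}\prod_{k=1}^r(t-b^2+g_k^2)^{\frac n2},\label{Psub}\\
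\Psi_{\rm cri}&=(-1)^{n(N+r)/2}\,b^{n(N-r+m)}N^{(D-mn)/4}\prod_{k=m+1}^rg_k^n,\\
\Psi_{\rm sup}&=(-1)^{n(N+r)/2}\,b^{n(N-r)}\Big(\frac{b^2}{b^2-t}\Big)^{(D+mn)/2}\Big(\frac tN\Big)^{mn/2}\prod_{k=m+1}^rg_k^n.\label{Psup}
\end{align}
In Theorem \ref{TL}, with $g_k=2f_k/\beta$,
\begin{align}
\Phi_{\rm sub}&=(-1)^{nN}\frac{\Gamma_{4/\beta,n}\,N^{nc-D/2}}{Z_{2a/\beta,4/\beta,n}}\Big(1-\frac bt\Big)^{n(\frac{2a}\beta-1)}t^{n(N-r)}e^{-nN(1-\frac bt)}\prod_{k=1}^r(t-b+g_k)^n,\label{Fsub}\\
\Phi_{\rm cri}&=(-1)^{nN}b^{n(N-r+m)}N^{n(c-m)/2}\prod_{k=m+1}^rg_k^n,\\
\Phi_{\rm sup}&=(-1)^{nN}b^{n(N-r)}\Big(\frac b{b-t}\Big)^{n(c+m)}\Big(\frac tN\Big)^{mn}\prod_{k=m+1}^rg_k^n.\label{Fsup}
\end{align}

The constants $\gamma_q$, $\Psi_{\rm sup}$, $\Phi_{\rm sub}$ and $\Phi_{\rm sup}$, and all six limit functions, agree with \cite{FL}. Apart from allowing complex $y$, and $m=0$ in (iii), we have made the following changes.
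\begin{enumerate}[(a)]
\item Formula \eqref{Psub} is \cite[(4.3)]{FL} multiplied by $(2z^2)^{n/2}(2z)^{n^2/\beta}$, where $z=\sqrt{t-b^2}$. The second factor is the interaction between the variables near $z$ and those near $-z$. As a check, take $\beta=n=2$, $t=1$, $s=0$ and $b=r=0$, a case to which the proof of (i) also applies. For even $N$, the second moment of the GUE determinant is $N^{-N}(N+1)!!\,(N-1)!!\sim2Ne^{-N}$. This agrees with \eqref{Psub}, while the printed constant gives $Ne^{-N}/4$.
\item In Theorem \ref{TG}(ii), \cite{FL} omits the factor $b$ from the scalings of $s$ and $f_k$, and the factor $b^{mn}$ from $\Psi_{\rm cri}$. With the printed scalings and constant, our theorem shows that the limit is $b^{mn}P^{(\beta/2)}_{n,m}(\tau;y/b;\sigma/b)$.
\item In Theorem \ref{TG}(iii), the printed condition $t<b$ is replaced by $t<b^2$, which is the condition used in the proof in \cite{FL}.
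\item In $\Phi_{\rm cri}$, the factor $b^{-nc}$ of \cite[(4.8)]{FL} is replaced by $b^{mn}$. This is consistent with $K^{(L)}$ being homogeneous of degree $nN$ in $(s,f,t)$.
\end{enumerate}

\subsection{Jack polynomials and hypergeometric functions}\label{A.jack}

Let $\alpha>0$, and let $\kappa$ run over the partitions with at most $n$ parts. The Jack polynomials $C_\kappa=C^{(\alpha)}_\kappa$ form a basis of the symmetric polynomials in $n$ variables \cite{St}. They are homogeneous of degree $|\kappa|$ and have nonnegative coefficients \cite{KnS}. We normalise them by $\sum_{|\kappa|=k}C_\kappa=p_1^k$, as in \cite[(2.8)]{BF}. Put $[u]_\kappa=\prod_j(u-(j-1)/\alpha)_{\kappa_j}$, where $(u)_k$ is the rising factorial, and let $u^{(q)}$ denote $u$ repeated $q$ times. Then
\begin{gather*}
\FG^{(\alpha)}(x;y)=\sum_\kappa\frac{C_\kappa(x)C_\kappa(y)}{|\kappa|!\,C_\kappa(1^{(n)})},\qquad
\FL^{(\alpha)}(v;x;y)=\sum_\kappa\frac{C_\kappa(x)C_\kappa(y)}{[v]_\kappa\,|\kappa|!\,C_\kappa(1^{(n)})},\\
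{}_0F_1^{(\alpha)}(v;y)=\FL^{(\alpha)}(v;1^{(n)};y),\qquad
{}_1F_1^{(\alpha)}(u;v;y)=\sum_\kappa\frac{[u]_\kappa}{[v]_\kappa}\frac{C_\kappa(y)}{|\kappa|!}.
\end{gather*}

\emph{The bounds \eqref{Fb}.} Nonnegativity of the coefficients gives $|C_\kappa(x)|\le C_\kappa(|x_1|,\dots,|x_n|)$ and $|C_\kappa(y)|\le\|y\|_\infty^{|\kappa|}C_\kappa(1^{(n)})$. Summing over $\kappa$ gives the first bound. If $v=a'+(n-1)/\alpha$ with $a'>0$, then $[v]_\kappa\ge\prod_{j\le n}(a')_{\kappa_j}$. This is at least a positive constant times $\eta^{-|\kappa|}$, which gives the second bound. In particular both series define entire functions.

\emph{The formula \eqref{heat}.} Take $N$ variables and $\alpha=2/\beta$. Let $\mathcal F(x;y)$ be the hypergeometric function occurring in \eqref{PG} or \eqref{PL}, and let $\ell=p_2/2$ or $\ell=p_1$ accordingly. The eigenfunction equation and the Gaussian or Laguerre integral of $\mathcal F$ are
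\[
\cL^{\beta,a}_x\mathcal F(x;y)=\ell(y)\mathcal F(x;y),\qquad
\langle\mathcal F(x;y)\rangle=e^{t\ell(y)}\mathcal F(f;y).
\]
For the first see \cite[(3.7b) and \S4]{BF}. The second is a rescaling of \cite[Propositions 3.8 and 4.11]{BF}, and both of its sides are entire in $(f,y)$ by the bounds above. Comparing coefficients of $C_\kappa(y)$ gives \eqref{heat} for $F=C_\kappa$, hence for all symmetric polynomials $F$ and all complex $f$.

\emph{A special value.} The following is a case of \cite[Corollary 2.3]{DL}, and we repeat the argument given there:
\begin{equation}\label{1F1}
\FG^{(\alpha)}\big(1^{(q)},(-1)^{(n-q)};y\big)=e^{-p_1(y)}\,{}_1F_1^{(\alpha)}(q/\alpha;n/\alpha;2y).
\end{equation}
By \cite[(3.3)]{BF}, $\sum_j\partial_{x_j}\FG(x;y)=p_1(y)\,\FG(x;y)$. So the left side equals $e^{-p_1(y)}\FG(2^{(q)},0^{(n-q)};y)$. It remains to insert the evaluation $C_\kappa(1^{(q)},0^{(n-q)})/C_\kappa(1^{(n)})=[q/\alpha]_\kappa/[n/\alpha]_\kappa$; see \cite{St} or \cite[(2.15)]{BF}.

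\end{document}
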